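# MULTICLASS PROXIMAL SUPPORT VECTOR MACHINES WITH THE FEWEST SEPARATING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The multiclass proximal support vector machine (MPSVM) implements the Bayes rule for $k$ classes by fitting $k-1$ free functions under a weighted squared loss. Later work reduced this number to the affine rank $r$ of the cost matrix when that is smaller. We determine, for every cost matrix, the exact number of functions that a nonnegative quadratic loss needs. It is the value of a covering problem for the normals of the Bayes boundaries, and it lies between $\lceil r/2\rceil$ and $r$. The minimum is attained by separate weighted ridge regressions, which satisfy an excess risk bound. No choice of class codes, weight matrices and decoding rule does better. For ordered or hierarchical classes with strictly convex costs of full rank, the answer is $\lfloor k/2\rfloor$ instead of $k-1$. With a reject option, it is $\lceil k/2\rceil$, $\lceil 2k/3\rceil$ or $k-1$, according as the cost of rejection is below, equal to or above $1/2$. Computing the minimum for general costs is NP-hard.

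*Key words and phrases.* Fisher consistency, Unequal misclassification costs, Prediction dimension, Weighted least squares.

## 1. INTRODUCTION

Suppose that a training set $\{(\mathbf x_i,y_i),\ i=1,\dots,n\}$ is observed, with $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{1,\dots,k\}$, and that different errors carry different costs. A proximal classifier fits several real functions under a quadratic loss and converts their values into a decision, so training it amounts to solving linear equations. The binary version goes back to Suykens and Vandewalle (1999) and Fung and Mangasarian (2001). Tang and Zhang (2004) introduced the MPSVM, using the class codes of Lee et al. (2004). Their Theorem 2 states that its population solution, which has $k-1$ free components, gives the Bayes rule under unequal costs. General consistency theory and risk bounds for related losses were developed by Zhang (2004), Tewari and Bartlett (2007) and Pires et al. (2013).

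The number of functions was reduced by Ramaswamy et al. (2013) and Ramaswamy and Agarwal (2016). If the columns of the cost matrix have affine dimension $r$, an unweighted squared loss in $r$ functions is consistent. See also Nowak-Vila et al. (2019). To our knowledge, $\min\{r,k-1\}$ is the best earlier bound for a general cost matrix. Agarwal and Agarwal (2015) showed that $r-1$ functions are necessary when the population solution is linear in the class probabilities. That result does not cover class-dependent weights such as those of the MPSVM.

The lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) apply to all convex losses, so they cannot detect what is lost by requiring a quadratic one. For example, piecewise linear losses need only one function for absolute error on ordered classes. They need at most $\lceil\log_2k\rceil$ functions for a reject option of cost at most $1/2$ (Ramaswamy et al. (2018)). Khurana et al. (2025) give differentiable one-dimensional losses for ordered classes. None of these losses is fitted by a linear system.

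In this paper we replace $k-1$ and $r$ by the smallest number that is possible for a quadratic loss, for every cost matrix. Class-dependent weights can halve the number of functions, even for costs of full rank, and they can never do more than halve it. Coupling the functions through nondiagonal weights brings no further reduction. The main difficulty is the lower bound, which we prove by factoring the determinant of the normal equations along a level set of their solution.

Section 2 describes the Bayes rule and its boundaries, and Section 3 defines proximal losses. Section 4 contains the main theorem and discusses computation. A small example is worked out in Section 5. Section 6 treats ordered classes, hierarchies and the reject option.

## 2. BAYES CLASSIFICATION RULES

We allow $m\ge2$ decisions, where $m$ need not equal $k$. Let $C$ be the $k\times m$ matrix whose entry $C_{yj}$ is the cost of decision $j$ for an observation from class $y$. Write $C_j$ for its $j$-th column and
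$$r=\dim\operatorname{span}\{C_j-C_l:\ 1\le j,l\le m\}.$$
Inequalities between vectors are understood in every coordinate, and $\mathbf 1$ is the vector of ones. For $p\ge0$ in $\mathbb R^k$, put
$$\tau_j(p)=C_j'p,\qquad B(p)=\arg\min_j\tau_j(p),\qquad Q_j=\{p\ge0:\ j\in B(p)\}.$$
Let $p(\mathbf x)$ be the vector of conditional class probabilities. The risk $R(\phi)=E\,C_{Y\phi(\mathbf X)}$ takes its least value $R^*$ when $\phi(\mathbf x)\in B(p(\mathbf x))$ for all $\mathbf x$.

As in Ramaswamy and Agarwal (2016), we assume that each decision is the only Bayes decision for some $p$, since redundant decisions can be deleted. The assumption holds for every square matrix with zero diagonal and positive entries elsewhere.

Call two decisions $j$ and $l$ *adjacent* if $B(p)=\{j,l\}$ for some $p>0$. Let $\mathcal N$ be the list of vectors $C_j-C_l$, one for each adjacent pair. We call them the *boundary normals*. Each is nonzero and orthogonal to a positive vector, so each has entries of both signs. The following lemma says that their signs suffice to make a Bayes decision. All proofs are collected in the appendix.

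**Lemma 1.** *(a) $Q_j=\{p\ge0:\ \tau_j(p)\le\tau_l(p)\text{ for all }l\text{ adjacent to }j\}$. The adjacency graph is connected, and $\mathcal N$ has rank $r$.*

*(b) For each $\sigma\in\{-1,1\}^{\mathcal N}$ there is a decision $j(\sigma)$ such that*
$$P_\sigma=\{p\ge0:\ \sigma_h\,h'p\ge0\text{ for all }h\in\mathcal N\}\subseteq Q_{j(\sigma)}.$$

## 3. PROXIMAL LOSSES AND THE MPSVM

A *proximal loss in $q$ functions* has the form
$$L_y(u)=(u-c_y)'W_y(u-c_y),\qquad u\in\mathbb R^q,\quad y=1,\dots,k.\tag{1}$$
The codes $c_y\in\mathbb R^q$ are arbitrary, and the weights $W_y$ are symmetric and positive semidefinite. Up to additive constants, every nonnegative quadratic loss has this form. Linear equality constraints are included by taking coordinates on the constraint set.

The loss is *Fisher consistent* for $C$ if there is a map $\psi:\mathbb R^q\to\{1,\dots,m\}$ such that, for every probability vector $p$,
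$$u\text{ minimizes }\sum_yp_yL_y\quad\Longrightarrow\quad\psi(u)\in B(p).\tag{2}$$
No regularity is imposed on $\psi$. We write $R_L(\mathbf f)=E\,L_Y(\mathbf f(\mathbf X))$, and $R_L^*$ for its infimum over measurable $\mathbf f$.

The MPSVM takes $W_y=\operatorname{diag}\{C_{y1},\dots,C_{yk}\}$, restricted to the vectors whose coordinates sum to zero. Its code $c_y$ has entry $1$ in position $y$ and $-1/(k-1)$ elsewhere, and $\psi$ selects a largest coordinate. Thus Theorem 2 of Tang and Zhang (2004) is statement (2) for one loss with $q=k-1$. The low-rank least squares losses take $W_y=I$ and $q=r$.

## 4. MINIMAL MULTICLASS PSVM

Section 4.1 constructs the new machine and states its optimality. Section 4.2 explains how to fit it and how hard it is to find.

**4.1. The formulation and its optimality.** A nonzero subspace $V\subseteq\mathbb R^k$ is *admissible* if it contains a vector $a\ge0$ such that every $v\in V$ vanishes in each coordinate where $a$ vanishes. We call $a$ a *weight vector* of $V$. In particular, a subspace containing a positive vector is admissible. Define
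$$\delta(C)=\min\Big\{\sum_i(\dim V_i-1):\ \text{each }V_i\text{ is admissible},\ \ \mathcal N\subseteq\bigcup_iV_i\Big\}.\tag{3}$$
The families are finite, and it is their union that must contain $\mathcal N$. Define $\delta_+(C)$ in the same way, requiring each $V_i$ to contain a positive vector.

Take a family attaining (3). Choose a weight vector $a_i\le\mathbf 1$ of $V_i$ and extend it to a basis $a_i,v_{i1},\dots,v_{iq_i}$. Define $c_{yi}\in\mathbb R^{q_i}$ by
$$c_{yi}=(v_{i1,y},\dots,v_{iq_i,y})'/a_{iy},$$
with $c_{yi}=0$ if $a_{iy}=0$. For $u=(u_i)_i$ with $u_i\in\mathbb R^{q_i}$, the proposed loss is
$$L_y(u)=\sum_ia_{iy}\|u_i-c_{yi}\|^2.\tag{4}$$
Each coordinate estimates a ratio of two expectations. This use of a weighted squared loss is known; see Gneiting (2011) and Frongillo and Kash (2015).

To decode, assign each $h\in\mathcal N$ to one $V_i$ containing it. Write $h=\beta_{h0}a_i+\sum_l\beta_{hl}v_{il}$, and set
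$$\hat h(u)=\beta_{h0}+\sum_l\beta_{hl}u_{il}.$$
Choose signs $\sigma_h$ with $\sigma_h\hat h(u)\ge0$, using a fixed rule for ties, and let $\psi(u)=j(\sigma)$ as in Lemma 1.

**Theorem 2.** *For every cost matrix $C$, the least number of functions in a Fisher consistent proximal loss is $\delta(C)$. More precisely:*

*(a) The loss (4) has $\delta(C)$ functions and is Fisher consistent. There is a constant $\kappa$, depending only on $C$ and the chosen bases, such that for every distribution and every measurable $\mathbf f$,*
$$R(\psi\circ\mathbf f)-R^*\le\kappa\,\{R_L(\mathbf f)-R_L^*\}^{1/2}.\tag{5}$$

*(b) If a loss (1) satisfies (2) for all positive probability vectors, then $q\ge\delta(C)$.*

*If all the $W_y$ are required to be positive definite, the same statements hold with $\delta_+(C)$.*

The minimum in (3) reduces to a finite one. For a nonempty set $H$ of normals, let $\epsilon(H)=1$ if its span is admissible and $\epsilon(H)=0$ otherwise.

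**Corollary 3.** *Keep one normal from each family of parallel normals. Then*
$$\delta(C)=\min\sum_i\{\operatorname{rank}H_i-\epsilon(H_i)\},\tag{6}$$
*where the minimum is over partitions $\{H_i\}$ of the normals kept. If these normals are linearly independent, then $\delta(C)=r-\nu$, where $\nu$ is the largest number of disjoint subsets with admissible spans. In all cases,*
$$\lceil r/2\rceil\le\delta(C)\le\delta_+(C)\le\min\{r,k-1\}.\tag{7}$$

If all decisions are tied at some $p>0$, no span of normals is admissible, and $\delta(C)=r$. This recovers the known optimality of $k-1$ under equal costs. The value of $\delta(C)$ is unchanged when the rows of $C$ are multiplied by positive constants, as happens in a correction for sampling bias.

**Remark 4.** When the adjacency graph is a tree, the maximal output rule of the MPSVM can be retained. There are unique affine functions $g_1(u),\dots,g_m(u)$ with sum zero such that $g_l-g_j=\hat h$ for each normal $h=C_j-C_l$. If $j$ maximizes $g_j(u)$, the signs can be chosen to favor $j$ over each of its neighbors. Then $P_\sigma\subseteq Q_j$ by Lemma 1(a). Hence (2) and (5) hold with $\psi(u)\in\arg\max_jg_j(u)$.

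**4.2. Computation algorithms.** Let $K$ be a reproducing kernel with $1+K(\mathbf x,\mathbf x)\le M$. Write $\|\mathbf f\|^2$ for the sum of the squared norms of the components of $\mathbf f$ in the reproducing kernel Hilbert space (RKHS) of $1+K$. As in the MPSVM, this penalizes the constant terms. For an i.i.d. sample, let $\hat{\mathbf f}$ minimize
$$\frac1n\sum_{i=1}^nL_{y_i}(\mathbf f(\mathbf x_i))+\lambda\|\mathbf f\|^2,$$
where $L$ is the loss (4) and $\lambda>0$. The problem separates over components. Let $\tilde K$ be the matrix with entries $1+K(\mathbf x_i,\mathbf x_l)$.

ALGORITHM 1.

(1) Choose a covering family for $\mathcal N$, and form the weights and codes in (4).

(2) For each component, let $D$ be the diagonal matrix of the $n$ observed weights and $\mathbf c$ the vector of observed codes. Solve $(D\tilde K+n\lambda I)\boldsymbol\alpha=D\mathbf c$. The fitted component is $\sum_i\alpha_i\{1+K(\mathbf x_i,\cdot)\}$.

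(3) At a new point $\mathbf x$, compute the signs $\sigma$ from $\hat{\mathbf f}(\mathbf x)$. Return a Bayes decision at a relative interior point of $P_\sigma$, which can be found by linear programming. For a tree, use Remark 4 instead.

The saving is in the number of functions to be fitted, stored and evaluated. Each distinct weight vector requires its own matrix factorization, whereas unweighted least squares requires only one.

Combining (5) with the leave-one-out argument of Zhang (2003) gives consistency of the fitted rule.

**Corollary 5.** *For every distribution,*
$$E\,R(\psi\circ\hat{\mathbf f})-R^*\le\kappa\Big[\Big(1+\frac M{n\lambda}\Big)^2\inf_{\mathbf f}\{R_L(\mathbf f)+\lambda\|\mathbf f\|^2\}-R_L^*\Big]^{1/2}.$$
*The right side tends to zero if $\lambda\to0$, $n\lambda\to\infty$, and the RKHS is dense in $L^2(P_{\mathbf X})$.*

Any covering family gives a consistent machine. By (7), the single subspace spanned by $\mathcal N$ and $\mathbf 1$ is within a factor of two of the best. Finding the best family is hard in general.

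**Theorem 6.** *Given a rational cost matrix $C$ and an integer $q$, deciding whether $\delta(C)\le q$ is NP-complete. This remains true for square matrices with zero diagonal and positive entries elsewhere.*

## 5. A NUMERICAL EXAMPLE

Take five ordered classes with $C_{yj}=|y-j|^3$. Here $r=4$, so the MPSVM and the low-rank construction both use four functions. Consider instead the following two weighted regressions.

| class $y$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| weight $a_{1y}$ | 6 | 2 | 6 | 12 | 18 |
| code $c_{y1}$ | $-2/3$ | $0$ | $2/3$ | $13/12$ | $14/9$ |
| weight $a_{2y}$ | 18 | 12 | 6 | 2 | 6 |
| code $c_{y2}$ | $-14/9$ | $-13/12$ | $-2/3$ | $0$ | $2/3$ |

The weights are $C_1-2C_2+C_3$ and $C_3-2C_4+C_5$, left unnormalized. The population solution $(u_1,u_2)$ satisfies
$$\tau_1-\tau_2=(a_1'p)(u_1+\tfrac12),\qquad\tau_2-\tau_3=(a_1'p)(u_1-\tfrac12),$$
$$\tau_3-\tau_4=(a_2'p)(u_2+\tfrac12),\qquad\tau_4-\tau_5=(a_2'p)(u_2-\tfrac12).$$
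Since $\tau_j$ is convex in $j$, a Bayes decision is
$$1+I(u_1>-\tfrac12)+I(u_1>\tfrac12)+I(u_2>-\tfrac12)+I(u_2>\tfrac12).$$
By (7), no proximal loss in one function is Fisher consistent for these costs.

## 6. APPLICATIONS

**6.1. Ordered and hierarchical classes.** Let the classes be the vertices of a tree. A path corresponds to ordered classes. Let $C$ be square, with zero diagonal and positive entries elsewhere. Call it *strictly convex* if $C_j-2C_l+C_{j'}>0$ whenever $j$ and $j'$ are distinct neighbors of $l$. This holds when the cost is a strictly convex increasing function of the tree distance.

**Corollary 7.** *(a) If $C$ is strictly convex, then $\delta_+(C)\le\lfloor k/2\rfloor$. If also $r=k-1$, then*
$$\delta(C)=\delta_+(C)=\lfloor k/2\rfloor.$$
*This includes $C_{yj}=|y-j|^\gamma$ for $1<\gamma<2$, and all sufficiently close matrices with zero diagonal.*

*(b) If $C$ is the tree distance itself, then $\delta(C)=k-1-\nu$. Here $\nu$ is the largest number of disjoint triples of edges such that no triple lies on a path. In particular, $\delta(C)=k-1$ for a path and $\delta(C)=\lceil2(k-1)/3\rceil$ for a star.*

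Part (a) shows that the lower bound in (7) is attained on an open set of cost matrices. Part (b) shows that absolute error on ordered classes requires $k-1$ functions under a proximal loss, although one suffices under a general convex loss.

**6.2. Classification with a reject option.** Suppose that every misclassification costs $1$, and that an additional decision, rejection, always costs $\alpha$. Here $r=k$, so the earlier bound for quadratic losses is $k-1$.

**Corollary 8.** *For $k\ge3$ and $0<\alpha<1-1/k$,*
$$\delta(C)=\begin{cases}\lceil k/2\rceil,&\alpha<1/2,\\ \lceil2k/3\rceil,&\alpha=1/2,\\ k-1,&\alpha>1/2.\end{cases}$$

## APPENDIX

**Proof of Lemma 1:** (a) The polyhedral cone $Q_j$ has nonempty interior, so it is cut out by its facet inequalities. Consider a facet that is not contained in a coordinate hyperplane. Its span is one of the hyperplanes $(C_j-C_l)^\perp$. Choose $p>0$ in the facet and outside all such hyperplanes that differ from its span.

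The columns indexed by $B(p)$ are then collinear, and there are at least two of them. There cannot be three, because the middle one could never be the only Bayes decision. Thus the facet is defined by a decision adjacent to $j$, which proves the formula for $Q_j$.

Now fix $j_0$ and $p$ with $B(p)=\{j_0\}$. By the formula, every other decision has a neighbor with smaller $\tau(p)$. Following such neighbors leads to $j_0$. The graph is therefore connected, and the normals span all column differences.

(b) Take $p$ in the relative interior of $P_\sigma$ and any $j\in B(p)$. If $l$ is adjacent to $j$, the linear form $\tau_j-\tau_l$ is either nonpositive throughout $P_\sigma$ or nonnegative throughout $P_\sigma$. In the second case it vanishes at the relative interior point $p$, and hence on all of $P_\sigma$. Part (a) gives $P_\sigma\subseteq Q_j$. ∎

**Proof of Theorem 2(a):** Fix a probability vector $p$ and put $w_i=a_i'p\in[0,1]$. Admissibility gives $a_{iy}c_{yi}=(v_{i1,y},\dots,v_{iq_i,y})'$ for every $y$. If $w_i>0$, the $i$-th block of the expected loss is minimized at
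$$u_i^*=(v_{i1}'p,\dots,v_{iq_i}'p)'/w_i.$$
If $w_i=0$, that block is identically zero and $p\perp V_i$; we then set $u_i^*=0$. The excess conditional loss at $u$ is
$$\Delta=\sum_iw_i\|u_i-u_i^*\|^2.$$

For $h$ assigned to $V_i$, we have $h'p=w_i\hat h(u^*)$. Put $\beta_h=(\beta_{h1},\dots,\beta_{hq_i})'$. Since $\sigma_h\hat h(u)\ge0$,
$$-\sigma_hh'p\le w_i\sigma_h\{\hat h(u)-\hat h(u^*)\}\le w_i\|\beta_h\|\,\|u_i-u_i^*\|\le\|\beta_h\|\sqrt\Delta.$$

Let $j=\psi(u)$ and let $l$ be any decision. The linear form $\tau_l-\tau_j$ is nonnegative on $P_\sigma$. By Farkas' lemma, there are numbers $\eta_h\ge0$, depending only on $C$ and $(\sigma,j,l)$, such that $C_l-C_j\ge\sum_h\eta_h\sigma_hh$. Hence
$$\tau_j(p)-\tau_l(p)\le\sqrt\Delta\sum_h\eta_h\|\beta_h\|\le\kappa\sqrt\Delta,$$
where $\kappa$ is the largest of these finitely many sums. Taking $\Delta=0$ gives (2). Integrating over $\mathbf X$ and applying Jensen's inequality gives (5).

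For a family attaining $\delta_+(C)$, choose every $a_i>0$. The weight matrices of (4) are then positive definite. ∎

**Proof of Theorem 2(b):** We start from the linearity of the level sets of the minimizer, as do Agarwal and Agarwal (2015) and Finocchiaro et al. (2021). The determinant used below is an analogue of the focal polynomial of a family of linear spaces in projective geometry (Ciliberto and Sernesi (1992)). No result from that theory is needed.

The loss is invariant under translation by $\bigcap_y\ker W_y$. Restricting it to the orthogonal complement preserves (2) and does not increase $q$. We may therefore assume that this intersection is zero. We have $q\ge1$, because no single decision is Bayes for all $p>0$.

For all $p\in\mathbb R^k$, including vectors with negative entries, define
$$A(p)=\sum_yp_yW_y,\qquad b(p)=\sum_yp_yW_yc_y.$$
On $\Omega=\{p:\det A(p)\ne0\}$, put $u(p)=A(p)^{-1}b(p)$. If $p>0$, then $A(p)$ is positive definite and $u(p)$ is the unique minimizer of the expected loss. By homogeneity, $\psi(u(p))\in B(p)$ for all $p>0$.

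For $p\in\Omega$, let $G_p$ be the $q\times k$ matrix with columns $W_y\{c_y-u(p)\}$, and let $F_p=\ker G_p$. Thus
$$G_pz=b(z)-A(z)u(p).\tag{8}$$
It follows that $p\in F_p$, and that $u(z)=u(p)$ for $z\in F_p\cap\Omega$. Let $\rho$ be the maximum rank of $G_p$ on $\Omega$. We write $[G_p;h']$ for $G_p$ with the row $h'$ appended.

Call $p>0$ *regular* if the following conditions hold:

- $\operatorname{rank}G_p=\rho$;
- $h'p\ne0$ for every $h\in\mathcal N$;
- for all $h,\tilde h\in\mathcal N$, the rank of $[G_p;h';\tilde h']$ equals its maximum on $\Omega$.

The entries of $G_p$ are rational in $p$, so each condition holds outside the zero set of a nonzero polynomial. Each is also an open condition. Thus the regular points form a nonempty open set.

*Step 1. If $p$ is regular and $h\in\mathcal N$, then $\det A(z)=0$ for every $z\in F_p\cap h^\perp$.*

Write $h=C_j-C_l$ and $\omega=\{x>0:B(x)=\{j,l\}\}$. This is a nonempty relatively open subset of $h^\perp$. For $x\in\omega$ we claim that $F_x\subseteq h^\perp$. Otherwise, take $v\in F_x$ with $h'v\ne0$. For small $t>0$, the positive vectors $x+tv$ and $x-tv$ have the same minimizer. One has $j$ as its only Bayes decision and the other has $l$, contradicting (2). Therefore
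$$\operatorname{rank}[G_x;h']=\operatorname{rank}G_x\le\rho\qquad(x\in\omega).$$
Every minor of order $\rho+1$ of $[G_x;h']$ is a rational function on $h^\perp$ that vanishes on $\omega$. Hence the rank is at most $\rho$ throughout $h^\perp\cap\Omega$.

If $z\in F_p\cap h^\perp$ belonged to $\Omega$, we would have $G_z=G_p$. But $G_pp=0$ and $h'p\ne0$, so $[G_p;h']$ has rank $\rho+1$. This contradiction proves Step 1.

*Step 2. Grouping the normals.*

At a regular $p$, each normal restricts to a nonzero linear form on $F_p$. Put two normals in the same group if their restrictions are proportional. This happens exactly when $[G_p;h';\tilde h']$ has rank $\rho+1$, so the groups are the same at all regular points.

Fix a group. Let $V$ be its span and $s=\dim V$. At every regular point,
$$Z_p=F_p\cap V^\perp$$
is a hyperplane of $F_p$ and has dimension $k-\rho-1$. Let
$$T_p=A(p)^{-1}\operatorname{range}G_p,$$
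which has dimension $\rho$. We show that, for every $z\in Z_p$,
$$A(z)T_p\subseteq G_pV^\perp,\qquad\dim\{T_p\cap\ker A(z)\}\ge s-1.\tag{9}$$

Take $x\in\mathbb R^k$ and put $p(t)=p+tx$. Dots denote derivatives at $t=0$. Differentiating $A(p(t))u(p(t))=b(p(t))$ gives $\dot u=A(p)^{-1}G_px$.

For small $t$, the space $Z_{p(t)}$ is the kernel of a smooth matrix of constant rank. Its orthogonal projector $\Pi(t)$ is therefore smooth. Put $z(t)=\Pi(t)z$. Then $\dot z\in V^\perp$. Differentiating $G_{p(t)}z(t)=0$ by means of (8) gives
$$G_p\dot z=A(z)A(p)^{-1}G_px.\tag{10}$$
This proves the inclusion in (9). The dimension bound follows because
$$\dim G_pV^\perp=(k-s)-(k-\rho-1)=\rho-s+1.\tag{11}$$

*Step 3. Counting factors of the determinant.*

Fix a regular $p$. For each group, let
$$\mu=\min_{z\in Z_p}\dim\ker A(z).$$
Steps 1 and 2 give $\mu\ge\max\{1,s-1\}$.

Every element of $F_p$ has a unique expression $z+tp$ with $z\in Z_p$. Since $A(z)$ has nullity at least $\mu$, the polynomial $\det\{A(z)+tA(p)\}$ is divisible by $t^\mu$. For $h$ in the group, the coordinate $t$ is a nonzero multiple of the linear form $h|_{F_p}$. Thus $(h|_{F_p})^\mu$ divides the restriction of $\det A$ to $F_p$.

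That restriction is homogeneous of degree $q$ and is nonzero at $p$. Different groups give nonproportional linear factors. Consequently,
$$\sum_{\text{groups}}\mu\le q.\tag{12}$$

*Step 4. If a group has $\mu=s-1$, then its span $V$ is admissible.*

Choose $z\in Z_p$ such that $N=\ker A(z)$ has dimension $s-1\ge1$. By (9) and (11),
$$N\subseteq T_p,\qquad A(z)T_p=G_pV^\perp.\tag{13}$$

Let $e\in N$. By (13) and the symmetry of $A(z)$, we have $e'G_pw=0$ for all $w\in V^\perp$. Thus $G_p'e\in V$, and also $G_p'e\perp p$.

The map $e\mapsto G_p'e$ is injective on $N$. Indeed, $A(p)e=G_px$ for some $x$ because $e\in T_p$. Hence $G_p'e=0$ implies $e'A(p)e=0$, and so $e=0$. Therefore $G_p'N$ is a subspace of $V\cap p^\perp$ of dimension $s-1$.

We next show that
$$(e'W_1e,\dots,e'W_ke)'\in V\qquad(e\in N).\tag{14}$$
Take $w\in V^\perp$. By (13), we can choose $x$ with $A(z)A(p)^{-1}G_px=G_pw$. For the corresponding curve $z(t)$ of Step 2, equation (10) gives $w-\dot z\in F_p\cap V^\perp=Z_p$. Hence
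$$\tilde z(t)=\Pi(t)\{z+t(w-\dot z)\}$$
lies in $Z_{p(t)}$, starts at $z$, and has derivative $w$ at zero.

For small $t$, the nullity of $A(\tilde z(t))$ is at least $s-1$, by (9) at the regular point $p(t)$. It is at most $s-1$ by lower semicontinuity of rank. The kernel therefore varies smoothly, and there is a smooth curve $e(t)\in\ker A(\tilde z(t))$ with $e(0)=e$. Differentiation gives
$$A(w)e+A(z)\dot e=0.$$
Multiplying by $e'$ yields $\sum_yw_y\,e'W_ye=0$. As $w\in V^\perp$ was arbitrary, (14) follows.

Let $e_1,\dots,e_{s-1}$ be a basis of $N$, and define $a_y=\sum_le_l'W_ye_l$. Then $a\in V$, $a\ge0$ and $a'p>0$. By dimension,
$$V=\mathbb Ra\oplus G_p'N.$$
If $a_y=0$, semidefiniteness gives $W_yN=0$. In that case
$$(G_p'e)_y=\{c_y-u(p)\}'W_ye=0\qquad(e\in N).$$
Every vector of $V$ thus vanishes wherever $a$ does, and $V$ is admissible. If all the $W_y$ are positive definite, then $a>0$.

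*Step 5. Conclusion.*

For a group with $\mu=s-1$, use the subspace $V$. For a group with $\mu\ge s$, use $V+\mathbb R\mathbf 1$. These subspaces are admissible, they cover $\mathcal N$, and each has dimension at most $\mu+1$. By (12), $\delta(C)\le q$. In the positive definite case each contains a positive vector, so $\delta_+(C)\le q$. ∎

**Proof of Corollary 3:** Given a partition, use the span of each part, adding $\mathbf 1$ when that span is not admissible. This shows that $\delta(C)$ is at most the right side of (6).

Conversely, given a covering family, assign each normal to one member $V_i$ containing it. The resulting part $H_i$ either spans $V_i$, in which case $\epsilon(H_i)=1$, or has rank at most $\dim V_i-1$. This proves (6). For independent normals the ranks sum to $r$, which gives $\delta(C)=r-\nu$.

An admissible subspace containing a normal has dimension at least two, since a normal has entries of both signs. For such a subspace, $\dim V_i-1\ge\frac12\dim V_i$. These subspaces have total dimension at least $r$, which proves the first inequality in (7). The second follows from the definitions. The third follows by using $\operatorname{span}\mathcal N+\mathbb R\mathbf 1$. ∎

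**Proof of Corollary 5:** Consider one component, with weights $a_y\le1$ and codes $c_y$. It is a ridge regression with responses $\sqrt{a_{y_i}}\,c_{y_i}$ and features
$$\xi_i=\sqrt{a_{y_i}}\,\{1+K(\mathbf x_i,\cdot)\},\qquad\|\xi_i\|^2\le M.$$
Add an independent observation, keeping the penalty $n\lambda$ on the unnormalized sum of squares. By the Sherman–Morrison formula, the residual of the old fit at the new observation equals the residual of the new fit multiplied by
$$1+\Big\langle\xi_{n+1},\Big(\sum_{i\le n}\xi_i\otimes\xi_i+n\lambda I\Big)^{-1}\xi_{n+1}\Big\rangle\le1+\frac M{n\lambda}.$$
By exchangeability, the expected squared residual of the new fit at that observation equals its expected average training loss. By optimality, this is at most $E\,a_Y\{f(\mathbf X)-c_Y\}^2+\lambda\|f\|^2$ for every fixed $f$. Sum over components, and apply (5) and Jensen's inequality. Under the density assumption, the infimum in the bound tends to $R_L^*$ as $\lambda\to0$. ∎

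**Proof of Theorem 6:** Adjacency and admissibility can be tested by linear programming. A partition in (6) is therefore a certificate, and the problem belongs to NP.

We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson (1979)). An instance is a family $\mathcal T$ of triples in $\{1,\dots,3\ell\}$, and the question is whether $\mathcal T$ contains $\ell$ disjoint triples.

Let $\mathcal S$ consist of all subsets of size at most two, together with the triples not in $\mathcal T$. It is closed under taking subsets. Use $\mathcal S$ as the set of both classes and decisions, with costs
$$C_{SS'}=|S\setminus S'|+4|S'\setminus S|.$$
For an element $t$, define $h_t\in\mathbb R^{\mathcal S}$ by $h_t(S)=-1$ if $t\in S$ and $h_t(S)=4$ otherwise. Then
$$C_{S'}=C_\emptyset+\sum_{t\in S'}h_t.$$
Comparing the rows $\emptyset$ and $\{t\}$ shows that the $h_t$ are linearly independent. Hence $r=3\ell$.

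If $H\notin\mathcal S$, then $H$ is contained in no member of $\mathcal S$. Every entry of $\sum_{t\in H}h_t$ is therefore at least $4-3=1$, and the span of $\{h_t:t\in H\}$ is admissible.

If $\emptyset\ne H\in\mathcal S$, draw a random subset of $H$ by retaining each element with probability $4/5$. Its distribution is orthogonal to each $h_t$ with $t\in H$. Their span thus contains no positive vector. Since the $h_t$ have no zero entries, the span is not admissible.

For any probability vector $p$, the set $\{t:h_t'p\le0\}$ belongs to $\mathcal S$, by the positivity just proved. The Bayes decisions are exactly the sets between $\{t:h_t'p<0\}$ and $\{t:h_t'p\le0\}$. Adjacent decisions therefore differ in one element, and every normal is some $\pm h_t$. All $t$ occur because the normals have rank $3\ell$.

By Corollary 3, $\delta(C)\le2\ell$ if and only if there are $\ell$ disjoint sets outside $\mathcal S$. Each such set has at least three elements, so all of them must be triples in $\mathcal T$. This is the exact cover condition. ∎

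**Proof of Corollary 7:** In both parts, each second difference $C_j-2C_l+C_{j'}$ is nonnegative and nonzero. For $p>0$, the function $j\mapsto\tau_j(p)$ is therefore strictly convex along every path. Two Bayes decisions must then be neighbors in the tree. Since the adjacency graph is connected, it equals the tree.

(a) The edges can be partitioned into pairs sharing a vertex, with at most one edge left over. To see this, root the tree and work upward. At each vertex, pair the unused edges to its children, using the edge to its parent if their number is odd. Only the root can leave an edge unpaired.

The two normals of a pair span a space containing a positive second difference. That space contributes one to (3). A leftover normal, together with $\mathbf 1$, also contributes one. Hence $\delta_+(C)\le\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$. If $r=k-1$, equality follows from (7).

For $1<\gamma<2$, we have $|x|^\gamma=c_\gamma\int_0^\infty(1-\cos tx)t^{-1-\gamma}dt$ with $c_\gamma>0$. If $z\ne0$ and $\sum_yz_y=0$, then
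$$z'Cz=-c_\gamma\int_0^\infty\Big|\sum_yz_ye^{\mathrm ity}\Big|^2t^{-1-\gamma}dt<0.$$
Thus $r=k-1$. This rank condition and strict convexity both persist under small perturbations.

(b) The normal of an edge equals $1$ on one side of the edge and $-1$ on the other. It is the only normal whose value changes across that edge, so the normals are independent. They have no zero entries, so a span of normals is admissible exactly when it contains a positive vector.

If a set $H$ of edges lies on a path with endpoints $y$ and $y'$, every vector $v$ in its span satisfies $v_y+v_{y'}=0$. The span is then not admissible.

Otherwise, the smallest subtree containing $H$ has at least three leaves, and their edges belong to $H$. Three of these edges cut off disjoint vertex sets $S_1,S_2,S_3$. Their span contains the positive vector $\sum_{i=1}^3(\mathbf 1-2\cdot\mathbf 1_{S_i})$. Thus $H$ has an admissible span exactly when it contains a triple lying on no path. Corollary 3 completes the proof. ∎

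**Proof of Corollary 8:** Put $\theta=1-\alpha\in(1/k,1)$. Each class $j$ is adjacent to rejection, as is seen by taking $p_j=\theta$ and the other probabilities equal. The corresponding normals are $h_j=\theta\mathbf 1-\mathbf 1_{\{j\}}$. They have no zero entries, and they are independent because $k\theta\ne1$. Two classes are adjacent exactly when $\theta<1/2$.

Suppose that $\theta\ge1/2$, and consider $s$ of the $h_j$. If $s\theta>1$, their sum is positive. If $s\theta\le1$, then $s<k$, and there is a probability vector giving mass $\theta$ to each of these classes. It is orthogonal to their span, which therefore contains no positive vector. The smallest admissible sets thus have size two when $\theta>1/2$ and size three when $\theta=1/2$. Corollary 3 gives $k-\lfloor k/2\rfloor$ and $k-\lfloor k/3\rfloor$, respectively.

Suppose that $\theta<1/2$. The normals are all $k(k+1)/2$ differences of $k+1$ affinely independent columns. The pairs whose normals lie in a given subspace of dimension $s$ form disjoint cliques. Their sizes $n_i$ satisfy $\sum_i(n_i-1)\le s$, so the subspace contains at most $s(s+1)/2$ normals.

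The ratio $(s-1)/\{s(s+1)\}$ is nonincreasing over the integers $s\ge2$. Hence a covering family with dimensions $2\le s_i\le k$ satisfies
$$\sum_i(s_i-1)\ge\frac{k-1}{k(k+1)}\sum_is_i(s_i+1)\ge k-1.$$
The matching upper bound is in (7). ∎

## REFERENCES

- AGARWAL, A. and AGARWAL, S. (2015). On consistent surrogate risk minimization and property elicitation. In *Proceedings of the 28th Conference on Learning Theory*.
- CILIBERTO, C. and SERNESI, E. (1992). Singularities of the theta divisor and congruences of planes. *Journal of Algebraic Geometry* **1** 231–250.
- FINOCCHIARO, J., FRONGILLO, R. and WAGGONER, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- FRONGILLO, R. and KASH, I. A. (2015). Vector-valued property elicitation. In *Proceedings of the 28th Conference on Learning Theory*.
- FUNG, G. and MANGASARIAN, O. L. (2001). Proximal support vector machine classifiers. In *Proceedings of the 7th ACM Conference on Knowledge Discovery and Data Mining*.
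- GAREY, M. R. and JOHNSON, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.
- GNEITING, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* **106** 746–762.
- KHURANA, D., THILAGAR, A., KIMPARA, D. and FRONGILLO, R. (2025). Consistency conditions for differentiable surrogate losses. arXiv:2505.13760.
- LEE, Y., LIN, Y. and WAHBA, G. (2004). Multicategory support vector machines, theory, and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association* **99** 67–81.
- NOWAK-VILA, A., BACH, F. and RUDI, A. (2019). Sharp analysis of learning with discrete losses. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*.
- PIRES, B. Á., SZEPESVÁRI, C. and GHAVAMZADEH, M. (2013). Cost-sensitive multiclass classification risk bounds. In *Proceedings of the 30th International Conference on Machine Learning*.
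- RAMASWAMY, H. G. and AGARWAL, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research* **17(14)** 1–45.
- RAMASWAMY, H. G., AGARWAL, S. and TEWARI, A. (2013). Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *Advances in Neural Information Processing Systems* **26**.
- RAMASWAMY, H. G., TEWARI, A. and AGARWAL, S. (2018). Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics* **12** 530–554.
- SUYKENS, J. A. K. and VANDEWALLE, J. (1999). Least squares support vector machine classifiers. *Neural Processing Letters* **9** 293–300.
- TANG, Y. and ZHANG, H. H. (2004). Multiclass proximal support vector machines. Institute of Statistics Mimeo Series No. 2573, North Carolina State University.
- TEWARI, A. and BARTLETT, P. L. (2007). On the consistency of multiclass classification methods. *Journal of Machine Learning Research* **8** 1007–1025.
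- ZHANG, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* **15** 1397–1437.
- ZHANG, T. (2004). Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research* **5** 1225–1251.
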